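# Optimal Quantum Algorithms for Gibbs Partition Functions at All Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the quantum query complexity of approximating the partition function of a classical Hamiltonian at all temperatures simultaneously. Let $H:\Omega\to\{0,\dots,n\}$ and $q=\ln|\Omega|$, with $\ln n\le q\le n$. Arunachalam, Havlicek, Nannicini, Temme and Wocjan (*Quantum*, 2022) approximate one value to relative error $\varepsilon$ using $\tilde O(q/\varepsilon)$ reflections about Gibbs states, and Cornelissen and Hamoudi (SODA 2023) use $\tilde O(q^{3/4}/\varepsilon)$. We approximate the entire function using $O(\sqrt{q\ln n}\,\ln^2 q/\varepsilon)$ reflections. If the temperature of a reflection may be in superposition, $O(\sqrt{q\ln n}\,\ln^{3/2}q/\varepsilon)$ reflections suffice. Both bounds are optimal up to constant factors when $\varepsilon$ is below a constant and not exponentially small. Thus the whole function is strictly harder than one value for a quantum algorithm, although the two tasks have the same classical sample complexity. The algorithms also apply to real-valued Hamiltonians that change sign.

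## 1 Introduction

Markov chain Monte Carlo methods reduce counting and integration to sampling. The usual reduction writes the quantity of interest as a partition function and follows the Gibbs distribution along a sequence of temperatures [2, 3, 4]. Quantum versions of the reduction improve its dependence on the precision, on the spectral gap of the chains and on the size of the state space [1, 7, 8, 9].

These quantum algorithms return one number. Often one wants the partition function as a function of temperature, for instance to trace a free energy curve or to evaluate a likelihood over a range of parameters. Classically this is free: Harris and Kolmogorov [5] obtain the whole function from as many samples as one value requires [6]. We find the quantum cost of the same task. We begin with the problem and the access model.

### 1.1 Estimating partition functions

Let $\Omega$ be a finite set, $H:\Omega\to[-n,n]$ a Hamiltonian and $w:\Omega\to(0,\infty)$ a weight function, which need not be known. Define
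$$Z(\beta)=\sum_x w(x)e^{-\beta H(x)},\qquad \mu_\beta(x)=\frac{w(x)e^{-\beta H(x)}}{Z(\beta)},\qquad |\mu_\beta\rangle=\sum_x\sqrt{\mu_\beta(x)}\,|x\rangle .$$
We are given a set $\mathcal B\subseteq[\beta_{\min},\beta_{\max}]$, possibly the whole interval. With probability at least $4/5$, we must approximate $Q(\beta)=Z(\beta)/Z(\beta_{\min})$ to relative error $\varepsilon$ for all $\beta\in\mathcal B$ at once.

Let $q\ge1$ be a known upper bound on $\max\ln Z-\min\ln Z$ over the interval, and put
$$\kappa=\ln\big(3+n(\beta_{\max}-\beta_{\min})\big),\qquad L=\sqrt{q\kappa}+\kappa .$$

In the *standard setting* of [1], $w\equiv1$, the energies lie in $\{0,\dots,n\}$ and include $0$, $\ln|\Omega|\le q$, and the interval is $[0,q]$. Then $L=\Theta(\sqrt{q\ln n})$ whenever $\ln n\le q\le n$. Taking $\beta_{\max}=q+\ln(1/\varepsilon)$ covers all lower temperatures too, since beyond that point $Z$ changes by a factor of at most $1+\varepsilon$.

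An algorithm receives one copy of $|\mu_{\beta_{\min}}\rangle$. A *call* is a controlled reflection $R_\beta=2|\mu_\beta\rangle\langle\mu_\beta|-I$ or a controlled evaluation of $H$. We count only calls. There are two ways to supply $\beta$, and we attach an exponent $\alpha$ to each.

- **Classical temperatures** ($\alpha=2$). The value of $\beta$ is classical and may depend on earlier measurements. This is the model of [1].
- **Coherent temperatures** ($\alpha=3/2$). The value is held in a quantum register, and a call applies $\sum_\beta|\beta\rangle\langle\beta|\otimes R_\beta$.

### 1.2 Results

#### 1.2.1 Algorithmic contribution

Let $k=\min\{|\mathcal B|,L\}$. Theorem 2.8 solves the problem with
$$O\!\left(\frac{L\ln^\alpha(2k)}{\varepsilon}+L\ln L\right)$$
calls. For one value this is $O(L/\varepsilon+L\ln L)$, a quadratic improvement in $q$ over the main theorem of [1]. For the whole function it is $O(L\ln^\alpha L/\varepsilon)$.

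With coherent temperatures and Markov chains of spectral gap $\Delta$, the number of quantum walk steps is larger by a factor $O(\Delta^{-1/2})$, with no additional logarithm. No sign condition on $H$ is needed, which addresses the fourth open question of [1] in the quantum setting.

#### 1.2.2 Lower bounds

Theorem 3.6 shows that $\Omega(L\ln^\alpha(2k)/\varepsilon)$ calls are necessary in the standard setting, for $\ln n\le q\le n$ and $e^{-q/20}\le\varepsilon\le\varepsilon_0$. In this range the complexity of the whole function is therefore
$$\Theta\!\left(\frac{\sqrt{q\ln n}\,\ln^{2}q}{\varepsilon}\right)\ \text{ (classical temperatures)},\qquad \Theta\!\left(\frac{\sqrt{q\ln n}\,\ln^{3/2}q}{\varepsilon}\right)\ \text{ (coherent temperatures)}.$$
With unknown weights, the bound on coherent walk steps is optimal as well. Lower bounds were the third open question of [1]. Chen and Nannicini [12] proved $\Omega(1/\varepsilon)$ and asked for a bound that grows with $|\Omega|$.

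#### 1.2.3 A technical tool

Both lower bounds come from an uncertainty principle for partial sums (Theorem 3.3). Suppose that a wave function on the $k$-dimensional torus is concentrated where all partial sums of the coordinates are at most $\delta$ in absolute value. We show that its frequencies must reach $\ell_1$ norm $\Omega(k\ln^{3/2}k/\delta)$ and $\ell_\infty$ norm $\Omega(\ln^2k/\delta)$. A coherent algorithm pays for the $\ell_1$ norm. An algorithm with classical temperatures pays for the largest frequency in each coordinate.

#### 1.2.4 Applications

Consider an Ising or Potts model with a fixed number of spin values on a bounded-degree graph with $N$ vertices. Take an interval of length $O(N)$ on which Glauber dynamics has gap $\Omega(1/N)$, as holds for the high-temperature ferromagnetic Ising model [30]. Then $q,n=O(N)$, and the whole partition function costs $O(N\ln^2N/\varepsilon)$ coherent walk steps. For one value, the algorithms of [1] and [9] use $\tilde O(N^{3/2}/\varepsilon)$ and $\tilde O(N^{5/4}/\varepsilon)$ steps.

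#### 1.2.5 Comparison to prior works

| Work | Access | Output | Complexity |
|---|---|---|---|
| Kolmogorov [4] | samples | one value | $O(q\ln n/\varepsilon^2)$ |
| Harris, Kolmogorov [5] | samples | all values | $O(q\ln n/\varepsilon^2)$ |
| Guo et al. [6] | samples | one value | $\Omega(q\ln n/\varepsilon^2)$ |
| Harrow, Wei [8]; Arunachalam et al. [1] | reflections | one value | $\tilde O(q/\varepsilon)$ |
| Cornelissen, Hamoudi [9] | reflections | one value | $\tilde O(q^{3/4}/\varepsilon)$ |
| Chen, Nannicini [12] | reflections | one value | $\Omega(1/\varepsilon)$ |
| This work | reflections, classical $\beta$ | all values | $\Theta(\sqrt{q\ln n}\,\ln^2q/\varepsilon)$ |
| This work | reflections, coherent $\beta$ | all values | $\Theta(\sqrt{q\ln n}\,\ln^{3/2}q/\varepsilon)$ |

*Table 1. Bounds for $\ln n\le q\le n$. The first three rows allow real energies in $\{0\}\cup[1,n]$.*

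The algorithm of [9] pays $\ell^{3/2}/\varepsilon$ for a cooling schedule of length $\ell$, and the same scaling appears in recent work on volume estimation [10]. Wang, Stilck França and Slezak [11] distinguish classical from coherent temperatures for quantum Hamiltonians, given unitaries that prepare thermal states. With coherent access they estimate one value using $\tilde O((\ell+\beta\|H\|)/\varepsilon)$ preparations.

We borrow several ideas. The overlap test for schedules follows [1, 8], and the ratio estimator is Bennett's [17]. Reading several numbers from one accumulated phase is the idea of gradient estimation [18, 19], and summing phases coherently is standard in quantum sensing [20]. The cosine window comes from optimal phase estimation [21].

The dyadic decomposition is the binary tree mechanism of private continual counting [13, 14]. Its error has the same two exponents, $3/2$ and $2$, which were recently proved optimal [15, 16]. That literature suggested the form of our bounds and the plan of charging the error level by level along a tree. We use none of its theorems.

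## 2 Quantum algorithm

After rescaling $H$ and absorbing $e^{-\beta_{\min}H}$ into $w$, we assume in this section that the interval is $[0,1]$ and $|H|\le h=n(\beta_{\max}-\beta_{\min})$. We write $\mathbb E_\beta$ and $\Pr_\beta$ for expectation and probability under $\mu_\beta$.

The function $f=\ln Z$ is convex on $\mathbb R$, and $f'(\beta)=-\mathbb E_\beta H$. As observed in [1],
$$g(x,y):=f(x)+f(y)-2f\Big(\frac{x+y}2\Big)=-\ln|\langle\mu_x|\mu_y\rangle|^2 .$$
By convexity, $g(x,y)$ does not decrease when the interval $[x,y]$ is enlarged.

### 2.1 Quantum subroutines

**Fact 2.1.** Let $\eta\in(0,1/2)$.

1. *Non-destructive amplitude estimation* [8, Theorem 6], [9, Appendix B]. Let $\Pi$ be a projector, $p=\langle\psi|\Pi|\psi\rangle$ and $t\ge1$ an integer. Using one copy of $|\psi\rangle$ and $O(t\ln(1/\eta))$ controlled reflections about $|\psi\rangle$ and $\Pi$, one can, with probability $1-\eta$, estimate $p$ within $2\pi\sqrt p/t+\pi^2/t^2$ and restore $|\psi\rangle$.
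2. *Fixed-point search* [22]. If $|\langle\phi|\psi\rangle|^2\ge1/e$, a fixed circuit with $O(\ln(1/\eta))$ controlled reflections about the two states maps $|\phi\rangle$ to within $\eta$ of a phase multiple of $|\psi\rangle$.
3. *Signal processing* [23]. If a complex polynomial $\mathsf p$ of degree $D$ has $|\mathsf p|\le1$ on the unit circle, then $\mathsf p(U)$ is the upper-left block of a circuit with one ancilla and $D$ controlled uses of the unitary $U$.

A controlled rotation of an ancilla expresses $\mathbb E_\beta\,u(H)$, for any $u:\mathbb R\to[0,1]$, in the form $\langle\psi|\Pi|\psi\rangle$. Both reflections then cost $O(1)$ calls.

The following variant of probability-to-phase conversion [19] is proved in Appendix A. Its two cost terms add, which is needed for a tight bound.

**Lemma 2.2.** Fix a constant $a_0\in(0,1)$, and let $a=\mathbb E_\beta\,u(H)\ge a_0$ with $u:\mathbb R\to[0,1]$. For $s\in\mathbb R$ and $\eta\in(0,1/2)$, a circuit independent of $a$ maps $|\mu_\beta\rangle|0\rangle$ to within $\eta$ of $e^{is\ln a}|\mu_\beta\rangle|0\rangle$. It makes $O(|s|+\ln(1/\eta))$ calls, and all its reflections are at $\beta$.

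### 2.2 Acceptance-ratio estimator

Large overlaps alone do not control the tails of the energy. We need that control to interpolate between schedule points, so we use a two-sided condition.

**Definition 2.3.** A triple $(b,\rho,c)$ with $\rho>0$ is *good* if $g(b-\rho,b+\rho)\le1$ and $\rho|c-\mathbb E_bH|\le5$. Its *cell* is $[b,b+\rho/8]\cap[0,1]$.

From now on, $C_0=2e^6$ and $a_0=C_0^{-2}$.

**Lemma 2.4.** If $g(b-\rho,b+\rho)\le1$, then $\mathbb E_b\,e^{\rho|H-\mathbb E_bH|}\le2e$. If $(b,\rho,c)$ is good and $Y=\rho(H-c)$, then $\mathbb E_be^{|Y|}\le C_0$ and the following hold.

1. Let $\beta=b+\tau\rho$ lie in the cell, and put $M(\tau)=\mathbb E_be^{-\tau Y}$. Then
$$f(\beta)-f(b)=\ln M(\tau)-\tau\rho c,\qquad C_0^{-1}\le M(\tau)\le C_0,\qquad \mathbb E_\beta|Y|\le C_0^2 .$$
2. Let $\beta<\beta'$ lie in the cell, and put
$$A=\mathbb E_\beta\min\{1,e^{-(\beta'-\beta)(H-c)}\},\qquad B=\mathbb E_{\beta'}\min\{1,e^{(\beta'-\beta)(H-c)}\}.$$
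Then $A,B\ge a_0$, $|\langle\mu_\beta|\mu_{\beta'}\rangle|^2\ge1/e$, and
$$f(\beta')-f(\beta)=\ln A-\ln B-(\beta'-\beta)c.\tag{1}$$

*Proof.* The two numbers $\mathbb E_be^{\pm\rho(H-\mathbb E_bH)}$ are at least $1$ by Jensen's inequality, and their product is $e^{g(b-\rho,b+\rho)}\le e$. This gives both exponential moment bounds.

In part 1, the identity follows from the definition of $M$. The bounds on $M$ follow from $\mathbb E_be^{|Y|}\le C_0$ and $\mathbb E_be^{-|Y|}\ge1/C_0$. Since $\mu_\beta=\mu_be^{-\tau Y}/M(\tau)$ and $|y|e^{|y|/8}\le e^{|y|}$, we get $\mathbb E_\beta|Y|\le C_0^2$.

The same change of measure gives $\mathbb E_\beta e^{-|Y|/8}\ge C_0^{-2}$ throughout the cell, so $A,B\ge a_0$. The overlap bound follows from the monotonicity of $g$. Finally,
$$Z(\beta)A=\sum_xw(x)\min\{e^{-\beta H(x)},e^{(\beta'-\beta)c}e^{-\beta'H(x)}\}=e^{(\beta'-\beta)c}Z(\beta')B .\qquad\square$$

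### 2.3 Cooling schedule

The procedure below holds a copy of $|\mu_b\rangle$ at the current point $b$. It adjusts its step by factors of two, which avoids a binary search at every step.

> **Algorithm 1: schedule generation.** Set $\rho_0=1/(2h+2)$ and $(b,\rho,c)=(0,\rho_0,0)$. While $b<1$:
>
> 1. *Test $(b,\rho)$.* If $\rho=\rho_0$, the test passes. Otherwise it fails if $[b-\rho,b+\rho]\not\subseteq[0,1]$. In the remaining case, estimate $p=|\langle\mu_b|\mu_{b-\rho}\rangle|^2|\langle\mu_{b-\rho}|\mu_{b+\rho}\rangle|^2$ within $0.1$. The test passes exactly when the estimate is at least $1/2$.
> 2. If the test fails, halve $\rho$ and start the next iteration.
> 3. If $b>0$, estimate $\Pr_b[H\le c+i/\rho]$ within $1/4$ for all integers $|i|\le2C_0^2+5$. Replace $c$ by the smallest point $c+i/\rho$ whose estimate is at least $1/2$.
> 4. Record $(b,\rho,c)$. Move $b$ and the state to $\min\{b+\rho/8,1\}$ by fixed-point search, and double $\rho$.

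**Theorem 2.5 (Schedule generation).** With probability at least $0.99$, Algorithm 1 records $O(L)$ good triples whose cells cover $[0,1]$. It makes $O(L\ln L)$ calls, with classical temperatures.

*Proof.* Assume first that all subroutines succeed.

*The triples are good.* Write $g=g(b-\rho,b+\rho)$ and $u=\mathbb E_bH$. Monotonicity gives $e^{-2g}\le p\le e^{-g}$. When $p$ is estimated, a pass implies $p\ge0.4$ and hence $g\le1$. A failure implies $p<0.6$ and hence $g>1/4$. If $\rho=\rho_0$, then $g\le2\rho_0h\le1$.

The first triple has $\rho|c-u|\le1/2$. For a later triple, $\rho$ is at most twice the previously recorded radius. By Lemma 2.4, the previous centre therefore satisfies $\rho|c-u|\le2C_0^2$. So the grid in step 3 meets $[u+4/\rho,u+5/\rho]$. Also,
$$\Pr\nolimits_b[\rho|H-u|\ge4]\le2e^{-3}<0.1 .$$
A grid point in that interval has estimate above $1/2$, and every grid point at most $u-4/\rho$ has estimate below $1/2$. The new centre is thus within $5/\rho$ of $u$.

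*The number of iterations.* All radii have the form $2^i\rho_0\le1$, so there are $O(\kappa)$ of them. Passes double the radius and failures halve it. Hence passes outnumber failures by at most $O(\kappa)$.

Two tests with the same radius $\rho$ occur at points at least $\rho/16$ apart. Indeed, either the first one passes, or a test of radius $\rho/2$ passes before the second.

Fix an integer $N\ge1$. At each radius, $O(N)$ tests lie within $(N+1)\rho$ of an endpoint. Every other failed test satisfies
$$\tfrac14<g\le\rho\big(f'(b+\rho)-f'(b-\rho)\big).$$
The corresponding intervals $[b-\rho,b+\rho]$ lie in $[N\rho,1-N\rho]$ and cover each point at most $33$ times. Let $(f')_\pm$ be the positive and negative parts of $f'$. Since $f'$ is nondecreasing, the number of these failures is at most
$$132\rho\big(f'(1-N\rho)-f'(N\rho)\big)\le\frac{264}{N}\left(\int_{N\rho/2}^{N\rho}(f')_-+\int_{1-N\rho}^{1-N\rho/2}(f')_+\right).$$
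Only radii with $N\rho\le1/2$ contribute. For different radii the ranges of integration have disjoint interiors, and $\int_0^1(f')_\pm\le q$. The total number of iterations is therefore $O(N\kappa+q/N)$. This is $O(L)$ for $N=\lceil\sqrt{q/\kappa}\rceil$.

*The cost.* The number $p$ is the probability that successive projections onto $|\mu_{b-\rho}\rangle$ and $|\mu_{b+\rho}\rangle$ both accept $|\mu_b\rangle$. Each projection is performed coherently with one reflection and one ancilla, so Fact 2.1(1) applies. An iteration uses $O(1)$ subroutines. Set each error parameter $\eta$ to a small multiple of $1/L$, and abort if the bound on the iterations is exceeded. A union bound finishes the proof. $\square$

Within a cell, the whole curve can be learned at the cost of one amplitude estimation, up to a constant. The proof is in Appendix A.

**Lemma 2.6 (Interpolation).** Let $(b,\rho,c)$ be good, $\varepsilon\in(0,1)$ and $\eta\in(0,1/2)$. Given $|\mu_b\rangle$, there is an algorithm that, with probability $1-\eta$, approximates $f(\beta)-f(b)$ within $\varepsilon$ on the whole cell and restores $|\mu_b\rangle$. It makes $O(\varepsilon^{-1}\ln(1/\eta))$ calls, and all its reflections are at $b$.

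### 2.4 Partial sums along the schedule

We never measure the individual ratios (1). One pass along the schedule writes all the required sums into phases.

**Theorem 2.7 (Partial sums).** Let $0=\beta_0<\dots<\beta_\ell$, where each step lies in the cell of a known good triple. Mark $k\ge1$ of the points $\beta_1,\dots,\beta_\ell$, and let $\varepsilon\in(0,1)$. Given $|\mu_0\rangle$, one can estimate $f(\beta_j)-f(0)$ within $\varepsilon$ at all marked points, with probability at least $0.95$, using
$$O\big(\ell\ln^\alpha(2k)/\varepsilon+\ell\ln(2\ell)\big)$$
calls.

*Proof.* Let $y_j=\ln A_j-\ln B_j$ be the unknown term of (1) for step $j$. The marked points divide the steps into $k$ groups, and we discard the steps after the last mark. For each dyadic interval $v\subseteq\{1,\dots,k\}$, let $z_v$ be the sum of $y_j$ over the steps in the groups of $v$.

Put $d=1+\lfloor\log_2k\rfloor$. Each step contributes to at most $d$ of the $z_v$, and each required partial sum is a sum of at most $d$ of them. Let $\Gamma=4\ell\ln(1/a_0)$. All partial sums have absolute value at most $\Gamma/4$, so it suffices to estimate them modulo $\Gamma$.

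*The probes.* Take an even real function of unit $L^2$ norm on $\mathbb R/\Gamma\mathbb Z$,
$$\omega(x)=\Gamma^{-1/2}\sum_{p\in(2\pi/\Gamma)\mathbb Z}\hat\omega(p)e^{-ipx},$$
with finitely many frequencies. For each $v$, prepare a register in the state $\sum_p\hat\omega(p)|p\rangle$. Multiplying $|p\rangle$ by $e^{ipz_v}$ translates $\omega$ by $z_v$. A discrete Fourier measurement on a uniformly shifted grid then returns $z_v+\xi_v$ modulo $\Gamma$, where the $\xi_v$ are independent with density $\omega^2$.

On a basis state $(p_v)_v$, the phase to be applied is
$$\sum_vp_vz_v=\sum_js_jy_j,\qquad s_j=\sum_{v\text{ containing step }j}p_v .$$
For each step $j$ in turn, apply $e^{is_j\ln A_j}$ by Lemma 2.2, move from $|\mu_{\beta_{j-1}}\rangle$ to $|\mu_{\beta_j}\rangle$ by fixed-point search, and apply $e^{-is_j\ln B_j}$. Let each operation have error a small multiple of $1/\ell$. The moves do not depend on the probes, so their phases are global. Step $j$ costs
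$$O(|s_j|+\ln(2\ell))\tag{2}$$
calls. The total error is a small constant on each basis state of the probes. By orthogonality, the same bound holds on their superposition.

We impose a budget below and skip the computation on basis states that exceed it. If those states have total probability $\zeta$, this changes the final state by at most $2\sqrt\zeta$.

*Coherent temperatures.* Let $\delta=\varepsilon/d$. Take $\omega(x)=\delta^{-1/2}\cos(\pi x/2\delta)$ on $[-\delta,\delta]$ and zero elsewhere. Then $|\xi_v|\le\delta$ always, so every partial sum has error at most $\varepsilon$. The frequencies are independent and symmetric, and
$$\mathbb E\,p_v^2=\|\omega'\|^2=\pi^2/(4\delta^2).$$
Truncating symmetrically to finitely many frequencies changes the state arbitrarily little and does not increase this moment.

It follows that $\mathbb E\sum_j|s_j|=O(\ell\sqrt d/\delta)$. By Markov's inequality, a total budget $T=O(\ell d^{3/2}/\varepsilon+\ell\ln(2\ell))$ is exceeded with arbitrarily small constant probability.

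The circuits for the other basis states can be run together with $O(T)$ calls. Pad them with idle calls so that reflections and evaluations alternate, and control the intermediate gates on the probes. Before each reflection, compute its temperature from the probes, and uncompute it afterwards.

*Classical temperatures.* Let $\delta=c_1\varepsilon/d$ for a small constant $c_1$. Put $D=\lceil\Gamma^2/\delta^2\rceil$ and take $\omega(x)\propto\cos^{2D}(\pi x/\Gamma)$. On $[-\Gamma/2,\Gamma/2]$ we have
$$\cos^{4D}(\pi x/\Gamma)\le e^{-2\pi^2Dx^2/\Gamma^2},$$
and the left side has integral $\Theta(\Gamma/\sqrt D)$. So $\xi_v$ is symmetric and sub-Gaussian with scale $O(\delta)$.

The frequency $2\pi m/\Gamma$ has probability proportional to $\binom{2D}{D+m}\binom{2D}{D-m}$. By Hoeffding's bound for the hypergeometric distribution, $p_v$ is symmetric and sub-Gaussian with scale $O(\sqrt D/\Gamma)=O(1/\delta)$.

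A sum of at most $d$ independent centred sub-Gaussian variables of scale $\sigma$ exceeds $Cd\sigma$ in absolute value with probability $2e^{-\Omega(C^2d)}$. There are $k\le2^d$ partial sums, and $s_j$ is constant on each of the $k$ groups. Hence, with probability as close to $1$ as we wish, all errors are at most $\varepsilon$. Likewise, all $|s_j|$ are $O(d^2/\varepsilon)$ outside a set of basis states of small probability.

By (2), we may give every step a fixed budget of $O(d^2/\varepsilon+\ln(2\ell))$ calls. Unused calls are switched off by their control qubits. The sequence of temperatures is then fixed in advance. $\square$

### 2.5 Quantum algorithm

**Theorem 2.8.** Let $H:\Omega\to[-n,n]$, let $\mathcal B\subseteq[\beta_{\min},\beta_{\max}]$ be nonempty, and let $\varepsilon\in(0,1)$. Put $k=\min\{|\mathcal B|,L\}$. There is a quantum algorithm that, with probability at least $4/5$, outputs a function $\widehat Q$ with
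$$(1-\varepsilon)Q(\beta)\le\widehat Q(\beta)\le(1+\varepsilon)Q(\beta)\qquad\text{for all }\beta\in\mathcal B .$$
It uses one copy of $|\mu_{\beta_{\min}}\rangle$ and $O(L\ln^\alpha(2k)/\varepsilon+L\ln L)$ calls, where $\alpha=2$ for classical temperatures and $\alpha=3/2$ for coherent temperatures. In particular, the whole interval costs $O(L\ln^\alpha L/\varepsilon)$ calls.

*Proof.* The algorithm has three stages.

1. Generate $O(L)$ cells by Theorem 2.5.
2. Move the state back to $|\mu_0\rangle$ through the cell endpoints. If $|\mathcal B|>L$, apply Lemma 2.6 to each cell on the way, with accuracy $\varepsilon/4$. Take every $\eta$ to be a small multiple of $1/L$.
3. Apply Theorem 2.7 with accuracy $\varepsilon/4$ to the schedule of cell endpoints. If $|\mathcal B|\le L$, first insert the nonzero points of $\mathcal B$ and mark them. Otherwise mark all nonzero endpoints.

With probability at least $0.9$, these estimates determine $\ln Q$ within $\varepsilon/2$ on $\mathcal B$. This gives relative error at most $\varepsilon$.

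Stage 1 and the moves in stage 2 cost $O(L\ln L)$ calls. Interpolation costs $O(L\ln L/\varepsilon)$ and is used only when $k=L$. Stage 3 has $O(L)$ steps and $O(k)$ marked points, so it fits within the stated bound. $\square$

Now let $P_\beta$ be reversible Markov chains with stationary distributions $\mu_\beta$ and second eigenvalue at most $1-\Delta$, where $0<\Delta\le1$. A *walk step* [24] is a controlled use of $U_\beta^{\pm1}$, where $U_\beta$ is any unitary with
$$U_\beta|x\rangle|\bot\rangle=|x\rangle\sum_y\sqrt{P_\beta(x,y)}\,|y\rangle$$
and $|\bot\rangle$ is a blank state.

**Corollary 2.9.** Let $T$ be the number of calls in Theorem 2.8. With coherent temperatures, the same task takes $O(T/\sqrt\Delta)$ walk steps and evaluations of $H$. With classical temperatures it takes $O(T\ln T/\sqrt\Delta)$.

The second statement follows by approximating each reflection within a small multiple of $1/T$, as in [25]. The first is proved in Appendix B.

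## 3 Lower bounds

### 3.1 An uncertainty principle for partial sums

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with normalized measure. Let $\Phi(x)=\sum_{p\in\mathbb Z^k}\Phi_pe^{i\langle p,x\rangle}$ be a vector-valued function on $\mathbb T^k$ of unit $L^2$ norm. Its *position* $x\in(-\pi,\pi]^k$ has density $\|\Phi(x)\|^2$, and its *frequency* $p$ has law $\|\Phi_p\|^2$.

**Lemma 3.1.** Let $X$ be a real function of position and $F$ a real function of frequency. Suppose that, for every $a$, multiplication by $e^{iX}$ maps functions with frequencies in $\{F=a\}$ to functions with frequencies in $\{F=a+1\}$. Then, for $\lambda\ge1$,
$$\Pr\Big[|X|\le\frac1{240\lambda}\Big]\le\frac1{10}+2\Pr[|F|>\lambda].$$

*Proof.* Let $\Phi'$ be the part of $\Phi$ with $|F|\le\lambda$, and let $N=\lfloor2\lambda\rfloor+1\le3\lambda$. The functions $e^{irNX}\Phi'$, $0\le r<80$, have disjoint frequency supports. Their average therefore has squared norm at most $1/80$.

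On $E=\{|X|\le1/(240\lambda)\}$, each multiplier has real part at least $\cos1>1/2$. Thus $\|1_E\Phi'\|^2\le1/20$. Now use $\|1_E\Phi\|^2\le2\|1_E\Phi'\|^2+2\|\Phi-\Phi'\|^2$. $\square$

Consider the complete four-ary tree with leaves $1,\dots,4^d$, where $d\ge1$. Identify a node $v$ with its interval of leaves, and call its children $v_1,\dots,v_4$ from left to right. A *random node* has a uniform depth in $\{0,\dots,d-1\}$ and is uniform at that depth. For a real sequence $y$, write $\operatorname{avg}_vy$ for its mean on $v$, and put
$$\operatorname{mid}_vy=\tfrac12(\max\nolimits_vy+\min\nolimits_vy).$$
Part 2 of the next lemma is an elementary form of the weak-type bound for martingale square functions [28].

**Lemma 3.2.** There is a constant $C_2$ such that the following hold for a random node $v$.

1. If all $|y_i|\le m$, then $\mathbb E_v|\operatorname{mid}_{v_3}y-\operatorname{mid}_{v_1}y|\le4m/d$. The same holds for the pair $v_2,v_4$.
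2. If the mean of $|y_i|$ is at most $m$, then $\Pr_v\big[|\operatorname{avg}_{v_2}y-\operatorname{avg}_{v_4}y|>C_2m/\sqrt d\big]<1/10$.

*Proof.* For part 1, let $r_v=\max_vy-\min_vy$. Comparing the maximum on one child with the minimum on another gives
$$r_v\ge\tfrac12(r_{v_1}+r_{v_3})+|\operatorname{mid}_{v_3}y-\operatorname{mid}_{v_1}y| .$$
Average this with $r_v\ge\frac12(r_{v_2}+r_{v_4})$ and telescope over the depths. We obtain
$$2m\ge r_{\rm root}\ge\tfrac d2\,\mathbb E_v|\operatorname{mid}_{v_3}y-\operatorname{mid}_{v_1}y| .$$
The other pair is symmetric.

For part 2, assume $m>0$ and first let $y\ge0$. Put $a_v=\operatorname{avg}_vy$, $K=160m$ and
$$D_v=\tfrac14\sum_ie^{-a_{v_i}/K}-e^{-a_v/K}.$$
Convexity gives $D_v\ge0$, and telescoping gives $\mathbb E_vD_v\le1/d$. With probability at least $39/40$ we have $a_v\le K/4$, so that all four child averages lie in $[0,K]$. On that interval the second derivative of $e^{-a/K}$ is at least $1/(eK^2)$, and hence
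$$D_v\ge\frac{(a_{v_2}-a_{v_4})^2}{16eK^2}.$$
Therefore $\Pr_v[|a_{v_2}-a_{v_4}|>\lambda]\le1/40+16eK^2/(d\lambda^2)$. Apply this to the positive and negative parts of $y$, with $\lambda=C_2m/(2\sqrt d)$ and $C_2$ large. $\square$

**Theorem 3.3 (Uncertainty principle).** Let $0<\delta\le1/4800$, and suppose that
$$\Pr\big[\max\nolimits_j|x_1+\dots+x_j|\le\delta\big]\ge1/2 .$$

1. If $\Pr[\|p\|_1>km]\le1/20$, then $m=\Omega(\ln^{3/2}(2k)/\delta)$.
2. If $\Pr[\max_{j\in J}|p_j|>m]\le1/20$ for some set $J$ of at least $k/2$ coordinates, then $m=\Omega(\ln^2(2k)/\delta)$.

*Proof.* In case 1, let $J$ be the set of all coordinates.

If $|J|<4$, then $k<8$. Choose $j\in J$ and apply Lemma 3.1 with $X=x_j$, $F=p_j$ and $\lambda=1/(480\delta)$. It gives $\Pr[|p_j|>\lambda]\ge1/5$, so $km\ge\lambda$, as required.

Otherwise choose $d\ge1$ with $4^d\le|J|<4^{d+1}$, so that $d=\Theta(\ln(2k))$. Choose $j_1<\dots<j_{4^d}$ in $J$, and define two sequences on the leaves:
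$$y_i=x_1+\dots+x_{j_i},\qquad y'_i=p_{j_i}.$$
For each internal node put
$$X_v=\operatorname{mid}_{v_3}y-\operatorname{mid}_{v_1}y,\qquad F_v=\begin{cases}\operatorname{avg}_{v_2}y'-\operatorname{avg}_{v_4}y'&\text{in case 1},\\ \operatorname{mid}_{v_2}y'-\operatorname{mid}_{v_4}y'&\text{in case 2}.\end{cases}$$

A coordinate $x_{j_i}$ with $i\in v_2$ occurs in every partial sum on $v_3$ and in none on $v_1$. A coordinate $x_{j_i}$ with $i\in v_4$ occurs in neither. So $X_v$ equals $\sum_{i\in v_2}x_{j_i}$ plus a function of the coordinates outside $\{j_i:i\in v_2\cup v_4\}$. Multiplication by $e^{iX_v}$ therefore adds $1$ to every $y'_i$ on $v_2$ and leaves $y'$ unchanged on $v_4$. In both cases it raises $F_v$ by exactly $1$, and Lemma 3.1 applies.

Whenever all partial sums are bounded by $\delta$, Lemma 3.2(1) and Markov's inequality give $\Pr_v[|X_v|\le20\delta/d]\ge4/5$. Hence $\Pr_{v,x}[|X_v|\le20\delta/d]\ge2/5$. Apply Lemma 3.1 with $\lambda=d/(4800\delta)$ and average over $v$. This yields $\Pr_{v,p}[|F_v|>\lambda]\ge3/20$. Thus some frequency $p$ obeys the assumed norm bound and satisfies
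$$\Pr\nolimits_v[|F_v(p)|>\lambda]\ge1/10 .$$

In case 1, the mean of $|y'_i|$ is at most $4m$, so Lemma 3.2(2) gives $\lambda\le4C_2m/\sqrt d$. In case 2, Lemma 3.2(1) gives $\lambda/10\le4m/d$. These are the claimed bounds. $\square$

### 3.2 From algorithms to frequencies

Let $\mathcal D=\{\theta\in\mathbb C^k:\|\theta\|_\infty<3\}$. Consider matrices $O_a(\theta)$, indexed by labels $a$, that are holomorphic on $\mathcal D$ and satisfy
$$\|O_a(\theta)\|\le1\ \text{ for real }\theta,\qquad\|\partial_jO_a(\theta)\|\le\chi_j(a)\ \text{ on }\mathcal D .$$

An algorithm starts from a fixed state, uses finite registers and calls these matrices, with classical or coherent labels. The *sensitivity* of a call is the largest value of $\sum_j\chi_j(a)$ among the labels it may use. We allow contractions because Appendix C needs them. A probability then means the squared norm of the relevant component of the final state.

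**Theorem 3.4.** There is a constant $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$. Suppose that, for every real $\theta\in\mathcal D$, an algorithm of total sensitivity at most $\Lambda$ estimates all the sums $\theta_1+\dots+\theta_j$ within $\delta$ with probability at least $3/4$. Then
$$\Lambda=\Omega(k\ln^\alpha(2k)/\delta),$$
where $\alpha=2$ for classical labels and $\alpha=3/2$ for coherent labels.

*Proof.* *Making the problem periodic.* Take the $2\pi$-periodic triangle wave that equals $x$ on $[-\pi/2,\pi/2]$. Let $\phi$ be its convolution with a centred Gaussian of variance $\sigma^2=1/(2\ln(k/\delta))$. We may assume $\sigma\le1/2$. The function $\phi$ is entire, and the Gaussian tail bound gives
$$|\phi(x)-x|\le e^{-1/(2\sigma^2)}=\delta/k\qquad(|x|\le1/2).$$
The triangle wave has slopes $\pm1$, so $|\phi'(x+iy)|\le e^{y^2/(2\sigma^2)}<2$ for $|y|\le\sigma$. In particular, $|\phi|<3$ on this strip.

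We build an algorithm that estimates $t\in\mathbb T^k$. For each $j$, it measures $r=O(\ln(2k))$ copies of $(|0\rangle+e^{it_j}|1\rangle)/\sqrt2$. With probability $0.99$, this gives a vector $t'$ with every coordinate within $1/2$ of $t$ on the circle.

It then runs the given algorithm with $\theta_j=\phi(t_j-t'_j)$. It outputs $\hat t=t'+\hat\theta$, where $\hat\theta$ consists of the successive differences of the estimated sums. With probability more than $0.7$, the representative of $t-\hat t$ in $(-\pi,\pi]^k$ has all partial sums bounded by $2\delta$.

Defer all measurements. For classical labels, let $\psi_\tau(t)$ be the component of the final state with recorded label sequence $\tau$. For coherent labels, use a single index $\tau$ for the whole state. Let $\psi_{\tau,p}$ denote the Fourier coefficients.

*Bounding the frequencies.* For $y\in[-1,1]^k$, shifting the contour and applying Parseval's identity gives
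$$\sum_pe^{2\sigma\langle p,y\rangle}\|\psi_{\tau,p}\|^2=\int\|\psi_\tau(t-i\sigma y)\|^2\,dt .\tag{3}$$
At $t-i\sigma y$, a call with label $a$ has norm at most $\exp(2\sigma\sum_j\chi_j(a)|y_j|)$. Each initial qubit for coordinate $j$ has norm at most $e^{\sigma|y_j|}$. Put
$$m=4\Lambda/k+r+6\ln(2k)/\sigma .$$

For coherent labels, summing (3) over $y\in\{\pm1\}^k$ gives
$$\sum_pe^{2\sigma\|p\|_1}\|\psi_{\tau,p}\|^2\le2^ke^{2\sigma(2\Lambda+kr)} .$$
Call $p$ *bad* if $\|p\|_1>km$. The bad frequencies have total mass at most $2^ke^{-8k}<10^{-3}$.

For classical labels, put $m_j(\tau)=r+2\sum_{a\in\tau}\chi_j(a)$, counting labels with multiplicity. Let $y$ be plus or minus the $j$-th unit vector. Dividing the component with label $a$ by $e^{2\sigma\chi_j(a)}$ turns each call into a contraction. Therefore (3) gives
$$\sum_{\tau,p}e^{2\sigma(|p_j|-m_j(\tau))}\|\psi_{\tau,p}\|^2\le2 .$$
The set $J(\tau)=\{j:m_j(\tau)\le r+4\Lambda/k\}$ has at least $k/2$ elements. Call $(\tau,p)$ *bad* if $|p_j|>m$ for some $j\in J(\tau)$. The bad pairs have total mass at most $2k(2k)^{-12}<10^{-3}$.

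*Applying the uncertainty principle.* Let $\Pi_u$ project onto the output $\hat t=u$, and define
$$\Phi_\tau(x)=\sum_u\Pi_u\psi_\tau(u+x).$$
The projectors are orthogonal, so $\|\Phi_{\tau,p}\|=\|\psi_{\tau,p}\|$. Moreover, $\sum_\tau\|\Phi_\tau(x)\|^2$ is the density of $t-\hat t$ for uniform $t$.

Let $W_\tau$ be the total mass of $\Phi_\tau$. Let $S_\tau$ be its mass on positions with all partial sums bounded by $2\delta$, and $B_\tau$ its mass on bad frequencies. Then
$$\sum_\tau(S_\tau-W_\tau/2-10B_\tau)\ge0.7-0.5-0.01>0 .$$
Choose $\tau$ with a positive summand. After normalization, $\Phi_\tau$ meets the hypotheses of Theorem 3.3 with $2\delta$ in place of $\delta$. Hence $m=\Omega(\ln^\alpha(2k)/\delta)$. Finally,
$$m-4\Lambda/k=O\big(\ln^{3/2}(2k)\sqrt{\ln(1/\delta)}\big),$$
which is at most half of this lower bound when $\delta_0$ is small enough. $\square$

### 3.3 Hard instances

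Let $n$ be large and $\ln n\le q\le n$. We construct a system that passes through $\Theta(\sqrt{q\ln n})$ energy levels as it cools. Put
$$r=\lfloor\sqrt{q/\ln n}\rfloor,\qquad D=\lfloor(\ln n)/250\rfloor,\qquad\ell=rD=\Theta(\sqrt{q\ln n}).$$
Let $\gamma_1\ge\dots\ge\gamma_\ell$ consist of $r$ copies of each of $2^{D-1},\dots,2,1$. The states are $j=0,\dots,\ell$, with energies $E_j=\sum_{i>j}\gamma_i$. These are integers with $E_\ell=0$, $E_0\le r2^D\le n$ and $E_{j-1}\le2r\gamma_j$. Set $b_0=0$ and $b_j=b_{j-1}+10/\gamma_j$, so that $b_\ell\le20r\le q$.

Fix $k\le\ell$ and put $s=\lfloor\ell/k\rfloor$. For $\theta\in\mathcal D$ define
$$S_j(\theta)=\frac1{100}\sum_{i=1}^{\min\{j,ks\}}\theta_{\lceil i/s\rceil},\qquad w_j=\exp\Big(S_j(\theta)-\sum_{i\le j}\gamma_i\frac{b_{i-1}+b_i}2\Big).$$
At $\theta=0$, the ratio $\mu_\beta(j)/\mu_\beta(j-1)$ equals $\exp(\gamma_j(\beta-(b_{j-1}+b_j)/2))$. Consequently,
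$$\frac{\mu_\beta(j)}{\mu_\beta(j-1)}\ge e^5\ \text{ if }\beta\ge b_j,\qquad\frac{\mu_\beta(j)}{\mu_\beta(j-1)}\le e^{-5}\ \text{ if }\beta\le b_{j-1}.\tag{4}$$
A real $\theta\in\mathcal D$ changes each ratio by a factor of at most $e^{0.03}$. Hence $\mu_{b_j}(j)\ge0.9$ for all $j$. Also, $\sum_j\gamma_jb_j=\sum_i10E_{i-1}/\gamma_i\le20r\ell$, so
$$\ln(Z(0)/w_\ell)\le21r\ell\le q/10 .\tag{5}$$
In particular, $q$ bounds the variation of $\ln Z$ on $[0,\infty)$.

**Lemma 3.5.**

1. For real $\theta\in\mathcal D$, estimates of $\ln Q(b_{is})$, $1\le i\le k$, with additive error $\varepsilon'$ determine all the sums $\theta_1+\dots+\theta_i$ within $300\varepsilon'/s$.
2. For every $\beta\ge0$, the vector $|\mu_\beta\rangle$ extends holomorphically to $\mathcal D$, with norm $O(1)$. There are numbers $\chi_i(\beta)$ with $\sum_i\chi_i(\beta)=O(1)$ such that $\|\partial_i|\mu_\beta\rangle\|\le\chi_i(\beta)$ on $\mathcal D$.

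*Proof.* For part 1, choose any real $\theta'\in\mathcal D$ consistent with the estimates, and put $z_j=S_j(\theta)-S_j(\theta')$. This sequence is piecewise linear with $z_0=0$. Its largest absolute value $z^*$ is therefore attained at some $j=is$, and by symmetry we may assume $z_j=z^*$.

Along the segment from $\theta'$ to $\theta$, the derivative of $\ln Q(b_j)$ is
$$\mathbb E_{b_j}z-\mathbb E_0z\ge(0.9-0.1-0.1)z^* .$$
Thus $0.7z^*\le2\varepsilon'$. The claim follows from $S_{is}(\theta)=s(\theta_1+\dots+\theta_i)/100$.

For part 2, let $j_0$ be the largest index with $b_{j_0}\le\beta$. Let $\nu$ be $\mu_\beta$ at $\theta=0$. By (4), $\nu_j\le e^{5-5|j-j_0|}$. The linear forms $T_j=S_j-S_{j_0}$ satisfy $\sum_i|\partial_iT_j|\le|j-j_0|/100$. The amplitudes of $|\mu_\beta\rangle$ are
$$\sqrt{\nu_j}\,e^{T_j/2}N^{-1/2},\qquad N=\sum_j\nu_je^{T_j}.$$
On $\mathcal D$,
$$|N-1|\le2\sum_{m\ge1}e^{5-5m}(e^{0.03m}-1)<1/2 .$$
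So the amplitudes are holomorphic and of size $O(e^{-2|j-j_0|})$. Differentiating shows that we may take $\chi_i(\beta)=C\sum_je^{-2|j-j_0|}|\partial_iT_j|$ for a constant $C$. These numbers have sum $O(1)$. $\square$

### 3.4 Lower bound

**Theorem 3.6.** There are constants $n_0,\varepsilon_0>0$ with the following property. Let $n\ge n_0$, $\ln n\le q\le n$ and $0<\varepsilon\le\varepsilon_0$. Consider energies in $\{0,\dots,n\}$ and the interval $[0,q]$. For every integer $1\le k\le L$, there is a set $\mathcal B$ of at most $k$ inverse temperatures such that approximating $Q$ on $\mathcal B$ to relative error $\varepsilon$, with probability $4/5$, requires in the worst case:

1. $\Omega(L\ln^\alpha(2k)/\varepsilon)$ calls, when the weights are unknown;
2. $\Omega(L\ln^\alpha(2k)/(\varepsilon\sqrt\Delta))$ walk steps, when the weights are unknown and reflections are replaced by walk steps for chains of gap at least $\Delta$;
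3. $\Omega(L\ln^\alpha(2k)/\varepsilon)$ calls in the standard setting with $|\Omega|=\lfloor e^q\rfloor$, provided that $\varepsilon\ge e^{-q/20}$.

Here $\alpha=2$ for classical temperatures and $\alpha=3/2$ for coherent temperatures.

*Proof.* Since $L=\Theta(\ell)$, we may assume $k\le\ell$. Take the instances above and $\mathcal B=\{b_s,b_{2s},\dots,b_{ks}\}$. By Lemma 3.5(1), a successful algorithm estimates all partial sums of $\theta$ within $600\varepsilon/s$. Theorem 3.4 shows that its total sensitivity is
$$\Omega\big(ks\ln^\alpha(2k)/\varepsilon\big)=\Omega\big(L\ln^\alpha(2k)/\varepsilon\big),\tag{6}$$
once its oracles are written in the form of Section 3.2. We do this next, using transposes in place of adjoints to preserve holomorphy.

For a real unit vector $u$ orthogonal to $\bot$, the matrix
$$A[u]=I-(\bot-u)(\bot-u)^{\mathsf T}$$
is a unitary involution that exchanges $\bot$ and $u$. The initial state is prepared by one call to $A[|\mu_0\rangle]$, and $R_\beta=2|\mu_\beta\rangle|\mu_\beta\rangle^{\mathsf T}-I$. By Lemma 3.5(2), both have sensitivity $O(1)$. Evaluations of $H$ do not depend on $\theta$. So $T$ calls have total sensitivity $O(T+1)$, and (6) proves part 1.

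For part 2, use the reversible chain $P_\beta(x,y)=(1-\Delta)1[x=y]+\Delta\mu_\beta(y)$, which has gap $\Delta$. Its transition amplitudes form the vectors
$$u_x=\sqrt\Delta\,(I-|x\rangle\langle x|)|\mu_\beta\rangle+\sqrt{1-\Delta(1-\mu_\beta(x))}\,|x\rangle .$$
If $\Delta$ is below a small constant, these are holomorphic and bounded on $\mathcal D$, and $\|\partial_iu_x\|=O(\sqrt\Delta\,\chi_i(\beta))$. Thus $U_\beta=U_\beta^{-1}=\bigoplus_xA[u_x]$ has sensitivity $O(\sqrt\Delta)$. For larger $\Delta$, the chain with $u_x=|\mu_\beta\rangle$ has gap $1$ and gives the same estimate. So $T$ steps have total sensitivity $O(T\sqrt\Delta+1)$, and (6) proves part 2.

Part 3 replaces the weights by random multiplicities. It is proved in Appendix C. $\square$

## 4 Conclusion

A quantum algorithm can approximate the entire partition function with $\tilde O(\sqrt q/\varepsilon)$ calls, fewer than [1, 9] use for one value. The logarithmic cost of simultaneous estimation is $\ln^2q$ with classical temperatures and $\ln^{3/2}q$ with coherent temperatures, and neither factor can be reduced.

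### 4.1 Open questions

1. Can the term $L\ln L$ be removed from Theorem 2.8? It matters only when both $k$ and $1/\varepsilon$ are small, and never for the whole function.
2. Can the extra logarithm in Corollary 2.9 be avoided with classical temperatures?
3. We count oracle calls, and our constants are large. Can the same bounds be attained with few additional gates and little memory?

## A Proofs of the estimation lemmas

*Proof of Lemma 2.2.* Put $\zeta=\eta^2/6$. The function $(1-x)^{is}$ is holomorphic in the open unit disc, where its modulus is at most $e^{\pi|s|/2}$. Its Taylor coefficients obey the same bound. Hence a Taylor polynomial $\mathsf t$ of degree $D_1=O(|s|+\ln(1/\zeta))$ has error at most $\zeta$ on $[0,1-a_0/2]$. On $[0,1]$ it is bounded by $K=(D_1+1)e^{\pi|s|/2}$.

Consider the polynomial
$$\mathsf b(x)=\Pr[\operatorname{Bin}(D_2,x)\le(1-3a_0/4)D_2].$$
It maps $[0,1]$ into $[0,1]$. By Hoeffding's inequality, it is within $e^{-D_2a_0^2/8}$ of $1$ on $[0,1-a_0]$, and within the same distance of $0$ on $[1-a_0/2,1]$. Choose $D_2=O(|s|+\ln(1/\zeta))$ so that this distance is at most $\zeta/K$. Then $\mathsf p=\mathsf t\mathsf b/(1+\zeta)$ is bounded by $1$ on $[0,1]$, and
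$$|\mathsf p(1-a)-a^{is}|\le3\zeta .$$

Rotate an ancilla to obtain $|\psi\rangle$ with $\langle\psi|\Pi|\psi\rangle=a$. Let $G=(2|\psi\rangle\langle\psi|-I)(2\Pi-I)$. Direct calculation gives
$$\tfrac14(2I-G-G^{-1})|\psi\rangle=(1-a)|\psi\rangle .$$
On the unit circle, $(2-z-z^{-1})/4\in[0,1]$. With $D=\deg\mathsf p$, apply Fact 2.1(3) to $G$ and the polynomial $z^D\mathsf p((2-z-z^{-1})/4)$. Then apply $G^{-D}$ and undo the rotation.

The resulting unit vector has amplitude $\mathsf p(1-a)$ on $|\mu_\beta\rangle|0\rangle$. Its squared distance from the target is at most $6\zeta=\eta^2$. $\square$

*Proof of Lemma 2.6.* By Lemma 2.4(1), it suffices to approximate $M(\tau)$ on $[0,1/8]$ within a small multiple of $\varepsilon$. For integers $j$ and $r\ge0$, put
$$p_{j,r}=\mathbb E_b\big[(Y-j)^r\,1[j\le Y<j+1]\big].$$
These are means of $[0,1]$-valued functions of $H$, and $p_{j,r}\le\bar p_j:=C_0e^{1-|j|}$. Moreover,
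$$M(\tau)=\sum_{j,r}e^{-\tau j}\frac{(-\tau)^r}{r!}\,p_{j,r}.$$

Let $t_{j,r}=Te^{-|j|/4}2^{-r}$. If $t_{j,r}\sqrt{\bar p_j}<1$, estimate $p_{j,r}$ by zero. For each of the finitely many other pairs, use Fact 2.1(1) with parameter $\lceil t_{j,r}\rceil=O(t_{j,r})$ and failure probability $\eta2^{-|j|-r}/6$. These failure probabilities sum to at most $\eta$.

In either case the error is at most $17\sqrt{\bar p_j}/t_{j,r}$. Uniformly in $\tau$, the error in $M(\tau)$ is therefore at most
$$\sum_{j,r}e^{|j|/8}8^{-r}\,\frac{17\sqrt{\bar p_j}}{t_{j,r}}=O(1/T)\sum_{j,r}e^{-|j|/8}4^{-r}=O(1/T).$$
The number of calls is $O\big(\sum_{j,r}t_{j,r}(\ln(1/\eta)+|j|+r)\big)=O(T\ln(1/\eta))$. Take $T$ to be a large multiple of $1/\varepsilon$. $\square$

## B From reflections to walk steps

We prove the coherent part of Corollary 2.9. The method is that of transducers [26], and transducers for reflections of this kind appear in [10, 27]. We include the argument for completeness.

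*One reflection.* Put $V=U_\beta^{-1}\,\mathrm{SWAP}\,U_\beta$, $\Pi=I\otimes|\bot\rangle\langle\bot|$ and $W=(2\Pi-I)V$. Identify the range of $\Pi$ with $\mathbb C^\Omega$. The operator $V$ is a Hermitian involution, and $D=\Pi V\Pi$ has entries $\sqrt{P_\beta(x,y)P_\beta(y,x)}$. Hence $D$ fixes $|\mu_\beta\rangle$, and its other eigenvalues are at most $1-\Delta$.

Write $\xi\in\mathbb C^\Omega$ as $\xi_0+\xi_1$, with $\xi_0$ parallel and $\xi_1$ orthogonal to $|\mu_\beta\rangle$. Let $\gamma=\Delta^{-1/4}$ and
$$z=\gamma\xi_0+\gamma^{-1}(I-V)(I-D)^{-1}\xi_1,$$
where the inverse is taken on the orthogonal complement of $|\mu_\beta\rangle$. The two terms are eigenvectors of $V$ with eigenvalues $1$ and $-1$. It follows that
$$\Pi z=\gamma\xi_0+\gamma^{-1}\xi_1,\qquad\Pi Wz=\gamma\xi_0-\gamma^{-1}\xi_1,\qquad(I-\Pi)Wz=(I-\Pi)z,$$
and that
$$\|z\|^2=\gamma^2\|\xi_0\|^2+2\gamma^{-2}\langle\xi_1,(I-D)^{-1}\xi_1\rangle\le2\Delta^{-1/2}\|\xi\|^2 .$$

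Define a unitary $S$ on direct sums $\xi\oplus z$ as follows. First apply $W$ to the second summand. Then mix the first summand with the $\Pi$-component of the second, using the $2\times2$ reflection that fixes $(1,\gamma)$ and negates $(1,-\gamma^{-1})$. The identities above give
$$S(\xi\oplus z)=R_\beta\xi\oplus z .$$
This takes two walk steps. By linearity it extends to a workspace, a control qubit and a temperature register.

*The whole algorithm.* Fix the classical randomness and defer all measurements. Pad the algorithm so that it has $T$ reflections, each followed by at most one evaluation of $H$. This changes $T$ by at most a constant factor. Let $\psi_t$ be the state before reflection $t$, let $z_t$ be its auxiliary vector, and let $\psi_{T+1}$ be the final state.

On $\bigoplus_{t=1}^T(\psi_t\oplus z_t)$, apply $S$ to all summands at once. Then apply to each state component the operations that follow its reflection, and shift the state components cyclically. This defines a unitary $S'$ that uses $O(1)$ walk steps and evaluations. It satisfies
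$$S'(\psi_1\oplus v)=\psi_{T+1}\oplus v,\qquad\|v\|^2\le3T/\sqrt\Delta,$$
where $v$ collects $\psi_2,\dots,\psi_T$ and all the $z_t$.

Use a counter in uniform superposition to split the input into $K$ orthogonal parts $\psi_1/\sqrt K$. Apply $S'$ to each part in turn, always with the same second summand. If that summand starts as $v/\sqrt K$, every part is converted exactly and the summand is unchanged. Starting it at zero therefore gives a final error of at most $2\|v\|/\sqrt K$.

A suitable $K=O(T/\sqrt\Delta)$ makes this error at most $0.01$. The algorithm of Theorem 2.8 succeeds with probability at least $0.9$, so its simulation succeeds with probability at least $4/5$. $\square$

## C The lower bound with unit weights

We prove Theorem 3.6(3) by purifying a random Hamiltonian, in the manner of compressed oracles [29]. We may assume that the algorithm makes $T\le e^{q/10}$ calls. Otherwise the bound already holds, because $L=O(q)$ and $\varepsilon\ge e^{-q/20}$.

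*A random Hamiltonian.* Fix a real $\theta\in\mathcal D$, and let $\mu_\beta$ denote the distributions of Section 3.3. Let $M=\lfloor e^q\rfloor$ and $\Omega=\{1,\dots,M\}$. Draw independent levels $J_x\sim\mu_0$, and set $H(x)=E_{J_x}$.

By (4) and (5), every level has probability at least $e^{-q/10}$. By Chebyshev's inequality, all empirical frequencies are within a factor $1\pm\varepsilon$ of their means, except with probability $(\ell+1)e^{q/5}/M=o(1)$. On this event, $H$ has a state of energy zero, and its ratio $Q$ is within a factor $1\pm\varepsilon$ of the weighted one at every temperature. By Lemma 3.5(1), the algorithm determines all partial sums of $\theta$ within $1200\varepsilon/s$, with probability at least $4/5-o(1)$.

*Purification.* Store each $J_x$ in a separate register, with basis $\bot,0,\dots,\ell$ and initial state $|\mu_0\rangle$. The oracles are controlled on these registers. Change basis in each register by $A=A[|\mu_0\rangle]$. The initial state becomes $|\bot\rangle^{\otimes M}$, together with the uniform superposition on $\Omega$, and no longer depends on $\theta$.

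Call a vector *$m$-sparse* if it is supported on basis states with at most $m$ registers different from $\bot$. An evaluation of $H$ at $x$ is now a fixed unitary conjugated by $A$ on register $x$. It has sensitivity $O(1)$ and raises sparsity by at most one.

*Reflections.* Let $G$ be diagonal, with entry $\sqrt{\mu_\beta(j)/\mu_0(j)}$ on level $j$ and entry $1$ on $\bot$. Then $\|G\|\le\Gamma:=e^{q/20}$. Put $u=A|\mu_\beta\rangle=AGA|\bot\rangle$ and
$$K=M^{-1/2}\sum_x|x\rangle\otimes(AGA)_x,\qquad K_0=M^{-1/2}\sum_x|x\rangle\otimes(|u\rangle\langle\bot|)_x .$$
For each assignment of levels, $K$ gives an unnormalized Gibbs state, and $K^*K$ is its squared norm. Write the true reflection as $2\Pi-I$, extended by the same formula to assignments that contain $\bot$. Then $KK^*=\Pi\,(I\otimes K^*K)$.

Let $\varphi$ be an $m$-sparse unit vector. The $x$-th term of $K-K_0$ vanishes when register $x$ is $\bot$, so
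$$\|(K-K_0)\varphi\|\le\Gamma\sqrt{m/M}.$$
Each of $K$, $K_0$ and their adjoints raises sparsity by at most one. By duality, $(K-K_0)^*$ therefore has norm at most $\Gamma\sqrt{(m+1)/M}$ on $m$-sparse vectors. In addition,
$$\|K\|\le\Gamma,\qquad\|K_0\|\le1,\qquad K_0^*K_0=\frac1M\sum_x(|\bot\rangle\langle\bot|)_x .$$
On $m$-sparse vectors, both $KK^*-K_0K_0^*$ and $K^*K-I$ thus have norm $O(\Gamma^2\sqrt{(m+1)/M})$. Since $\Pi-KK^*=\Pi\,(I\otimes(I-K^*K))$, the same bound holds for $\Pi-K_0K_0^*$.

Replace each reflection by the contraction $2K_0K_0^{\mathsf T}-I$. All states of the modified computation are $2T$-sparse. Summing the errors over the calls, the final state changes by
$$O\big(T\Gamma^2\sqrt{T/M}\big)=O(e^{-q/4}).$$
This also holds for coherent temperatures, because the estimates are uniform in $\beta$. For large $n_0$, the modified computation succeeds with probability at least $3/4$.

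Finally, $K_0$ is linear in $u$, and its operator norm is at most $\|u\|$. By Lemma 3.5(2), the modified reflection is holomorphic on $\mathcal D$, with $i$-th derivative of norm $O(\chi_i(\beta)+\chi_i(0))$. Every call therefore has sensitivity $O(1)$. Theorem 3.4 gives $T=\Omega(L\ln^\alpha(2k)/\varepsilon)$, as in (6). $\square$
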